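# Stable and Unstable PINN Risks for Burgers' PDE Near Finite-Time Blow-Up in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Mukherjee bounded the error of a Physics-Informed Neural Network (PINN) for the $(d+1)$-dimensional inviscid Burgers' PDE. Their bound is exponential in the gradients of the solution and of the net, and it does not vanish at the exact solution. They asked whether any PINN risk is stable when $d>1$.

We weight the PDE residual of a surrogate $v$ by $(1+(T-t)|\nabla v|)^{d-1}$, and the initial and boundary residuals in a similar way. The $L^1$ error of every $C^1$ surrogate is then at most its weighted $L^1$ risk, however close the blow-up is. For restrictions of Lipschitz solutions on $\mathbb R^d$, the squared $L^2$ error is at most the weighted quadratic risk times a factor that is linear in the gradient of the solution and independent of the surrogate. The constant in the first bound and the growth rate in the second are optimal.

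The weight cannot be dropped. For $d\ge2$, every continuous field with the right initial and boundary values is a uniform limit of nets whose ordinary $L^p$ risks tend to zero for all $p<\infty$. Finally, the weighted $L^1$ risk detects blow-up: its infimum is positive once the characteristics fold over.

## 1 Introduction

A PINN approximates the solution of a PDE by a neural net trained to make the residuals of the equation and of the data small [1]. The method can be trusted only if small residuals force a small error. This implication is most delicate when the solution is about to become singular, because the usual estimates pass through Grönwall's inequality and exponentiate quantities that are diverging.

Kumar and Mukherjee [2] studied this regime for the inviscid Burgers' PDE $\partial_tu+(u\cdot\nabla)u=0$, which has explicit blow-up solutions. Their main result [2, Theorem 4.1] concerns a $C^1$ solution $u$ and a $C^1$ surrogate $v$ on a space-time cylinder $\Omega$ of duration $1/\sqrt2$. It states that

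$$\int_\Omega|v-u|^2\le \tfrac14C_1C_2\,e^{C_1/\sqrt2},\qquad C_1=1+d^2\|\nabla u\|_\infty+d^2\|\nabla v\|_\infty. \tag{1}$$

Here $C_2$ is the sum of the squared $L^2$ norms of the PDE residual and the initial residual, plus

$$d^2\|\nabla u\|_\infty\int_\Omega|u|^2+d^2\|\nabla v\|_\infty\int_\Omega|v|^2 .$$

These last two terms survive when $v=u$, so (1) cannot certify convergence. For a one-dimensional example, [2] also gives a bound that vanishes with the residuals. The existence of a stable risk for $d>1$ is left open there. The same paper asks whether the analysis of losses involving the gradient of the surrogate can be used to detect blow-up.

In this work we replace (1) by a bound that vanishes with the residuals and has the optimal growth near blow-up, and we address both questions for Burgers' PDE.

**Notation.** Throughout, $D\subset\mathbb R^d$ is a bounded Lipschitz domain and $\Omega=D\times(0,T)$. We put $\Gamma_0=D\times\{0\}$, $\Gamma_b=\partial D\times[0,T]$ and $\Gamma=\Gamma_0\cup\Gamma_b$, equipped with $d$-dimensional surface measure. The space $C^1(\overline\Omega)$ consists of the restrictions of $C^1$ maps on the ambient space, and velocity fields take values in $\mathbb R^d$. We write $(\nabla v)_{ij}=\partial_{x_j}v_i$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\operatorname{adj}M$ is the adjugate of $M$.

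## 2 Informal Summary of Our Results

Given $g\in C^1(\overline\Omega)$, of which only the values on $\Gamma$ matter, we consider

$$\partial_tu+(u\cdot\nabla)u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma. \tag{2}$$

A surrogate $v$, for instance a net $u_\theta$, has the PDE residual

$$\mathcal R[v]:=\partial_tv+(v\cdot\nabla)v$$

and the ordinary PINN risk

$$\mathcal L^{\rm std}_p(v):=\int_\Omega|\mathcal R[v]|^p+\int_\Gamma|v-g|^p .$$

Following [3], a choice of norms is called *stable* if the norm of $v-u$ is $O(\text{sum of the norms of the residuals})$ as the residuals tend to zero, with no restriction on $v$.

We introduce two risks $\mathcal L_1$ and $\mathcal L_2$, in which the residuals carry explicit weights built from $v$, the data and their first derivatives. Our results are as follows.

- **Stability (Theorem 4.1).** In every dimension the $L^1$ error is at most $\mathcal L_1(v)$. If $D$ is convex, or if $u$ extends to a Lipschitz solution on $\mathbb R^d$, the squared $L^2$ error is at most a multiple of $\mathcal L_2(v)$, and the multiple does not depend on $v$. In the examples of [2], the constant for the space-time error is logarithmic in the inverse distance to blow-up, whereas (1) is exponential in it.
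- **Optimality (Theorem 4.2).** The constant and the exponent of the weight in the $L^1$ bound cannot be improved. Neither can the growth rate of the $L^2$ bound.
- **Instability of the ordinary risk (Theorem 4.3).** For $d\ge2$ and $p<\infty$, nets with vanishing $\mathcal L_p^{\rm std}$ can converge to any continuous field that matches the data. The ordinary $L^p$ risk is stable only for $p=\infty$.
- **Detection of blow-up (Theorem 4.4).** The infimum of $\mathcal L_1$ is zero while a classical solution exists. It is positive once the Jacobian of the characteristic map has changed sign inside the domain.

## 3 Related Works

Residual-based error estimates for PINNs were developed by Mishra and Molinaro [4] and by De Ryck, Jagtap and Mishra [5]. The proof of (1) follows their energy method. More recently, Andre-Sloan, Kumar, Frangi and Mukherjee [6] proved generalization bounds for depth-two PINNs for the incompressible Navier–Stokes equations. Hsiang, George and Anandkumar [7] certify surrogates for the one-dimensional viscous Burgers' PDE through a Grönwall estimate. Qiu, Dahmen and Chen [8] prove equivalence of residual and error for nonlinear first-order systems near a solution branch, where nearness may be measured in a stronger norm. Theorem 4.1 requires no nearness of $v$ to $u$.

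The closest precedents for Theorem 4.3 concern other equations. Wang, Li, He and Wang [3] showed that the $L^p$ risk is unstable for certain Hamilton–Jacobi–Bellman equations when $p$ is small compared with the dimension. Ko, Son, Cho and Lee [9] showed that the $L^2$ risk fails for the BGK model, and repaired it with a fixed weight in the velocity variable. The failure we exhibit occurs for every finite $p$ already in two dimensions, and it reaches every continuous target.

Gradient-dependent weights have been used to *reduce* the loss near shocks [10], while ours increases with the gradient. Chaumet and Giesselmann [11] showed that smoothed one-dimensional shocks carry a large strong residual; see also [12]. Theorem 4.4 is a lower bound in this spirit that covers all $C^1$ surrogates in all dimensions.

### 3.1 Limits of the Classical Estimates and the Origin of Our Tools

For $d=1$, equation (2) is a scalar conservation law, and Theorem 4.1 amounts to the classical $L^1$ contraction [13] and relative energy estimates [14]. Our claims of novelty concern $d\ge2$, where the system is not in conservation form. There the energy identity for $w=v-u$ contains the term $\int|w|^2\operatorname{div}w$, which no longer reduces to a boundary term. Estimating it directly costs a factor $\exp\int\|\operatorname{div}v\|_\infty\,dt$, which is not uniform over surrogates.

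We instead move the graph of the surrogate along straight lines and count its sheets with the sign of the Jacobian. For scalar laws this is Brenier's averaging of multivalued solutions [15]. It is also classical that Jacobians of transported quantities satisfy conservation laws; see [16] for a use of this fact in transport equations. The counterexamples use fast oscillations to produce a prescribed drift, as in control theory [17]. We place the oscillations in Lagrangian coordinates, as is done in convex integration [18]. To our knowledge, the resulting estimates and the density theorem for the vector Burgers' PDE are new.

## 4 Results

### 4.1 Stable Error Bounds for the $(d+1)$-Dimensional Burgers' PDE

Let $\nabla'$ denote the spatial gradient on $\Gamma_0$, and the tangential gradient along $\partial D$ on $\Gamma_b$. The latter is zero when $d=1$. For a surrogate $v$ define

$$W:=\big(1+(T-t)|\nabla v|\big)^{d-1}\ \text{ in }\Omega,\qquad m:=1+(T-t)\max\{|\nabla'v|,|\nabla'g|\}\ \text{ on }\Gamma,$$

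$$B:=m^{d-1}\ \text{ on }\Gamma_0,\qquad B:=m^{d-1}\max_{f\in\{v,g\}}\big(2|f|+(T-t)|\partial_tf|\big)\ \text{ on }\Gamma_b.$$

The weighted risks are

$$\mathcal L_q(v):=\int_\Omega\big(W\,|\mathcal R[v]|\big)^q+\int_\Gamma B\,|v-g|^q,\qquad q=1,2. \tag{3}$$

They can be evaluated from the surrogate and the data alone.

**Theorem 4.1.** *Let $d\ge1$, let $u\in C^1(\overline\Omega)$ solve (2), and let $v\in C^1(\overline\Omega)$ be arbitrary.*

*(i) For every $s\in(0,T]$,*

$$\int_D|v(x,s)-u(x,s)|\,dx\le\mathcal L_1(v). \tag{4}$$

*(ii) Suppose that one of the following holds, and define $\Lambda$ accordingly.*

- *(a) $u$ is the restriction of a $C^1$ solution on $\mathbb R^d\times[0,T]$ with bounded spatial gradient. Put $\Lambda(s):=1+s\,\|\nabla u(\cdot,s)\|_{L^\infty(\mathbb R^d)}$.*
- *(b) $D$ is convex. Put $\Lambda(s):=\exp\int_0^s\lambda(t)\,dt$, where $\lambda(t):=\max\{0,\ \sup_{x\in D,\,|e|=1}(-e\cdot\nabla u(x,t)e)\}$.*

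*Then for every $s\in(0,T]$,*

$$\int_D|v(x,s)-u(x,s)|^2dx\le(1+4T)\,\Lambda(s)\,\mathcal L_2(v), \tag{5}$$

*and consequently*

$$\int_\Omega|v-u|^2\le(1+4T)\Big(\int_0^T\Lambda(s)\,ds\Big)\mathcal L_2(v). \tag{6}$$

The proof is in Appendix A.1. We make four comments.

*First,* the constants do not involve $v$. Thus (4) and (6) are the inequalities required for stability, and they hold globally. Since the weights depend on $v$, the risks (3) are not fixed norms of the residuals. Fixed $L^p$ norms are treated in Section 4.3. Some boundary term is unavoidable, since inflow through $\partial D$ affects the solution.

*Second,* the risks can be made small. They are continuous on $C^1(\overline\Omega)$ and vanish at $u$. Moreover, tanh nets with one hidden layer are dense in $C^1(\overline\Omega)$ [19, Theorem 4.1].

*Third,* $u$ is constant along characteristics, so $|u|\le\sup_\Gamma|g|$. Hence (4) gives, without (a) or (b), the fully computable bound

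$$\int_\Omega|v-u|^2\le T\Big(\sup_\Omega|v|+\sup_\Gamma|g|\Big)\mathcal L_1(v).$$

*Fourth,* the theorem also applies to nets trained on the ordinary risk. Suppose that (a) holds. Let $N$ bound $|\nabla u|$ on $\mathbb R^d\times[0,T]$, and let it bound $|f|$, $|\nabla f|$ and $|\partial_tf|$ on $\Omega$ for $f=u,v$. Then $W^2$ and $B$ are at most $(1+(2+T)N)^{2d-1}$, so

$$\int_\Omega|v-u|^2\le T(1+4T)\big(1+(2+T)N\big)^{2d}\,\mathcal L_2^{\rm std}(v).$$

The exponential in (1) has become a polynomial, and the non-vanishing terms have disappeared.

### 4.2 The Bounds in a Finite-Time Blow-Up Scenario

The two-dimensional test case of [2] has $D=(0,1)^2$ and

$$u(x,t)=\frac1{1-2t^2}\begin{pmatrix}1-2t&1\\1&-1-2t\end{pmatrix}x,\qquad t\in[\delta-t_*,\delta],$$

where $t_*=1/\sqrt2$ is the blow-up time and $0<\delta<t_*$. The matrix $\nabla u$ is symmetric, with eigenvalues $1/(t_*+t)$ and $-1/(t_*-t)$. Case (b), applied from the initial time $\delta-t_*$, gives $\Lambda=(2t_*-\delta)/(t_*-t)$. Therefore

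$$\int_\Omega|v-u|^2\le(1+2\sqrt2)\,(2t_*-\delta)\,\log\frac{2t_*-\delta}{t_*-\delta}\;\mathcal L_2(v). \tag{7}$$

At $t_*-\delta=10^{-3}$ the constant in (7) is below $18$, while the exponential factor in (1) exceeds $e^{2800}$.

The weights do not conceal any comparable growth. At $v=u$ and for $\delta\ge t_*/2$, we have $W\le3$ and $m\le3$. On $\Gamma_b$ we have $B=O(1/(t_*-t))$, which is the growth rate of the boundary velocity itself.

The next theorem shows that the logarithmic rate cannot be improved in general.

**Theorem 4.2.** *Let $d\ge1$ and $D=(-1,1)^d$.*

*(i) Let $T=1$, and let $\mathcal L_1^\gamma$ be $\mathcal L_1$ with the exponent $d-1$ in $W$ replaced by $\gamma$. Consider the supremum of*

$$\|v(\cdot,1)-u(\cdot,1)\|_{L^1(D)}\big/\mathcal L_1^\gamma(v)$$

*over all $C^1$ solutions $u$ and all $C^1$ surrogates $v\ne u$ with $v=u$ on $\Gamma$. It equals $1$ if $\gamma=d-1$, and it is infinite if $\gamma<d-1$.*

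*(ii) Let $T<1$ and $u=(x_1/(t-1),0,\dots,0)$. Both (a) and (b) give $\Lambda(s)=1/(1-s)$, and there is a smooth $v$ such that*

$$\int_D|v(x,s)-u(x,s)|^2dx\ge2^{-d}\Lambda(s)\,\mathcal L_2(v)>0\qquad\text{for all }s\in(0,T].$$

The proof is in Appendix A.3.

### 4.3 Instability of the Ordinary PINN Risk for $d\ge2$

**Theorem 4.3.** *Let $d\ge2$, and let $z:\overline\Omega\to\mathbb R^d$ be any continuous field with $z=g$ on $\Gamma$. For every $1\le p<\infty$ and $\varepsilon>0$ there is $v\in C^1(\overline\Omega)$ with*

$$v=g\ \text{ on }\Gamma,\qquad\sup_\Omega|v-z|<\varepsilon,\qquad\|\mathcal R[v]\|_{L^p(\Omega)}<\varepsilon.$$

*Consequently there are tanh nets $v_k$ with one hidden layer such that $v_k\to z$ uniformly and $\mathcal L^{\rm std}_p(v_k)\to0$ for every $1\le p<\infty$.*

The proof is in Appendix A.4. Taking $z\ne u$ shows that stability fails at *every* classical solution when the PDE residual is measured in $L^p$ with $p<\infty$. This holds for any Lebesgue norm of the error and any norms of the initial and boundary residuals.

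The mechanism can be seen in the plane if the lateral boundary is ignored. Put $b(r)=\cos r/(\kappa+\cos^2r)$ and $r=x_2/\ell$. Then

$$v=\Big(t-\eta\sin r,\ \frac\ell\eta\,b(r)\Big)\qquad\text{has}\qquad\mathcal R[v]=\Big(\frac{\kappa}{\kappa+\cos^2r},\ \frac{\ell}{\eta^2}\,b(r)b'(r)\Big).$$

Choose $\kappa$ and $\eta$ small, and then $\ell$ much smaller. The initial velocity is uniformly small, and the residual is small in $L^p$ on bounded sets. Yet $v$ is close to $(t,0)$.

For $p=\infty$, the classical method of characteristics does give stability. Along an integral curve of $v$, the error $w=v-u$ satisfies $\dot w=\mathcal R[v]-(\nabla u)w$. Following the curve backwards until it meets $\Gamma$ gives

$$\sup_\Omega|v-u|\le e^{\int_0^T\lambda}\Big(\sup_\Gamma|v-g|+T\sup_\Omega|\mathcal R[v]|\Big).$$

So for $d\ge2$, problem (2) is $(L^p,L^p,L^p,L^p)$-stable in the sense of [2, 3] **if and only if $p=\infty$**.

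### 4.4 Detecting the Blow-Up

Theorem 4.3 does not assume that (2) has a solution. For $d\ge2$ and $p<\infty$, the infimum of $\mathcal L^{\rm std}_p$ is therefore zero for every $T$, both before and after blow-up. The weighted risk behaves differently. By Section 4.1, its infimum over tanh nets is zero whenever (2) has a solution in $C^1(\overline\Omega)$. In the other direction we have the following.

**Theorem 4.4.** *Let $d\ge1$ and $h=g(\cdot,0)$. Suppose that there are $x_0\in D$ and $s\in(0,T]$ with*

$$x_0+t\,h(x_0)\in D\ \text{ for all }t\in[0,s],\qquad\det\big(I+s\nabla h(x_0)\big)<0.$$

*Then there is $c>0$, independent of the data on $\Gamma_b$, such that $\mathcal L_1(v)\ge c$ for all $v\in C^1(\overline\Omega)$.*

The proof is in Appendix A.5. For the initial data of Section 4.2, the hypothesis holds as soon as the time window extends past $t_*$. One takes $x_0$ to be a small positive multiple of the expanding eigenvector $(1,\sqrt2-1)$.

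The proof uses only the interior and initial terms of $\mathcal L_1$. For those terms, blow-up without a change of sign would not suffice. Indeed, on $\mathbb R^2\cong\mathbb C$ the fields $x/(t-1+i\eta)$ with $\eta\neq0$ are smooth solutions for all time. As $\eta\to0$, their initial values converge to those of the blow-up solution $x/(t-1)$.

## 5 Conclusion

In two or more space dimensions, a small ordinary $L^p$ risk with $p<\infty$ does not by itself constrain the interior values of a surrogate for Burgers' PDE. A polynomial gradient weight restores stability, with optimal behaviour near blow-up, and makes the risk sensitive to the folding of characteristics.

Several questions remain. We have shown that the exponent $d-1$ is optimal for the $L^1$ bound, but we do not know the least admissible exponent for the $L^2$ bound. We also do not know whether the linear factor of case (a) holds without the extension hypothesis. Lastly, our results concern population risks and we report no experiments. They do not determine the sampling error of (3), nor whether an optimizer would find the nets of Theorem 4.3.

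## Appendix A. Proofs for the Main Theorems

### A.1 Proof of Theorem 4.1

Write $w=v-u$. Given a final time $s\in(0,T]$ and a real function $\varphi(y,\xi)$ of class $C^1$ on $\mathbb R^d\times\mathbb R^d$, define on $\overline D\times[0,s]\times[0,1]$

$$V(x,t,\sigma)=u+\sigma w,\qquad\Phi(x,t,\sigma)=x+(s-t)V,\qquad P(x,t,\sigma)=(\nabla_\xi\varphi)(\Phi,V). \tag{8}$$

Lemma A3 below gives

$$\Big|\int_D\big[\varphi(x,v(x,s))-\varphi(x,u(x,s))\big]dx\Big|\le\int_0^s\!\!\int_D|P(x,t,1)|\,W|\mathcal R[v]|\,dx\,dt+\int_0^1\Big(\int_{\Gamma\cap\{t\le s\}}|P|\,B\,|w|\Big)d\sigma. \tag{9}$$

Each part of the theorem follows from a choice of $\varphi$.

**Part (i).** Take $\varphi(y,\xi)=\psi(y)\cdot\xi$, with $\psi\in C_c^\infty(D;\mathbb R^d)$ and $|\psi|\le1$. Then $|P|\le1$, so (9) gives $|\int_D\psi\cdot w(\cdot,s)|\le\mathcal L_1(v)$. Taking the supremum over $\psi$ gives (4).

**Preparation for part (ii).** Put

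$$S=\int_0^T\big\|(W\mathcal R[v])(\cdot,t)\big\|_{L^2(D)}dt,\qquad\beta=\int_\Gamma B|w|^2,\qquad X=S+\sqrt{S^2+\beta}.$$

Then $X^2=2SX+\beta$, and every $Z\ge0$ with $Z^2\le2SZ+\beta$ satisfies $Z\le X$. Two applications of the Cauchy–Schwarz inequality give

$$X^2\le(2S+\sqrt\beta)^2\le(1+4T)\mathcal L_2(v).$$

Writing $E(s)=\|w(\cdot,s)\|_{L^2(D)}$, it therefore suffices to prove that $E(s)^2\le\Lambda(s)X^2$.

Consider a straight segment $r\mapsto(x+(r-t)\xi,r)$ in the region where $u$ solves the PDE, and put $k(r)=\xi-u(x+(r-t)\xi,r)$. Then

$$k'(r)=-\partial_tu-(\nabla u)\xi=-(\nabla u)\,k(r). \tag{10}$$

**Case (a).** Fix $s$, and put $L=\|\nabla u(\cdot,s)\|_{L^\infty(\mathbb R^d)}$ and $\Lambda=1+sL$. For $t\in[0,s]$ define

$$H(x,t,\xi)=\xi-u\big(x+(s-t)\xi,\,s\big).$$

We have $|\nabla_\xi H(x,t,\xi)|\le1+(s-t)L$. Equation (10) with $k(t)=0$ shows that $H(x,t,u(x,t))=0$. Hence

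$$|H(x,t,\xi)|\le\Lambda\,|\xi-u(x,t)|. \tag{11}$$

Let $F(t)=\|H(\cdot,t,v(\cdot,t))\|_{L^2(D)}$ and $F_*=\sup_{0<t\le s}F(t)$, which is finite.

For $r\in(0,s]$, apply (9) with final time $r$ and $\varphi(y,\xi)=|H(y,r,\xi)|^2$. The left side equals $F(r)^2$. Since $H(x+(r-t)\xi,r,\xi)=H(x,t,\xi)$, we have

$$|P|\le2\big(1+(s-r)L\big)\,|H(x,t,V)|.$$

In the interior term we use Cauchy–Schwarz in $x$. On $\Gamma$ we use (11), which gives $|H(x,t,V)|\le\Lambda\sigma|w|$, together with $\int_0^12\sigma\,d\sigma=1$. The result is

$$F(r)^2\le\big(1+(s-r)L\big)\,(2SF_*+\Lambda\beta). \tag{12}$$

Taking the supremum over $r$ yields $(F_*/\Lambda)^2\le2S(F_*/\Lambda)+\beta$, so $F_*\le\Lambda X$.

Now use (12) once more at $r=s$, where the prefactor is $1$ and $F(s)=E(s)$. This gives

$$E(s)^2\le\Lambda(2SX+\beta)=\Lambda X^2.$$

**Case (b).** Take $\varphi(y,\xi)=\chi(y)|\xi-u(y,s)|^2$, with $\chi\in C_c^\infty(D)$ and $0\le\chi\le1$. Then $P=0$ unless $\Phi\in D$. If $\Phi\in D$, convexity places the segment from $(x,t)$ to $(\Phi,s)$ in $\overline\Omega$. Along this segment, (10) with $\xi=V$ gives $\frac{d}{dr}|k|^2\le2\lambda|k|^2$. Therefore

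$$|P|\le2|V-u(\Phi,s)|\le2\,\frac{\Lambda(s)}{\Lambda(t)}\,\sigma\,|w(x,t)|.$$

Insert this in (9) and let $\chi$ increase to $1$ on $D$. Since $\Lambda\ge1$, we obtain

$$\frac{E(s)^2}{\Lambda(s)}\le2\int_0^s\frac{E(t)}{\sqrt{\Lambda(t)}}\,\big\|(W\mathcal R[v])(\cdot,t)\big\|_{L^2(D)}dt+\beta.$$

So $Z=\sup_{0<s\le T}E(s)/\sqrt{\Lambda(s)}$ satisfies $Z^2\le2SZ+\beta$, and hence $Z\le X$.

This proves (5) in both cases. Integrating in $s$ gives (6). ∎

### A.2 Useful Lemmas

**Lemma A1.** *Let $Q\subset\mathbb R^{n+1}$ be a bounded Lipschitz domain, and let $f_0,\dots,f_n\in C^1(\overline Q)$ be real functions. Then*

$$\int_{\partial Q}f_0\,df_1\wedge\dots\wedge df_n=\int_Qdf_0\wedge df_1\wedge\dots\wedge df_n.$$

*In particular, $\int_{\partial Q}df_1\wedge\dots\wedge df_n=0$.*

*Proof.* For smooth functions this is Stokes' theorem. Both sides are continuous under $C^1$ convergence, so the general case follows by mollification. For the last claim take $f_0=1$. ∎

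**Lemma A2.** *Let $A\in\mathbb R^{d\times d}$, $\tau\ge0$, $M=I+\tau A$ and $P,a,c\in\mathbb R^d$. Then*

$$\det\begin{pmatrix}P\cdot a&P^{\mathsf T}A\\ \tau a-c&M\end{pmatrix}=P\cdot(\operatorname{adj}M)(a+Ac),\qquad|\operatorname{adj}M|\le(1+\tau|A|)^{d-1}.$$

*Proof.* If $M$ is invertible, the Schur complement formula gives the value

$$(\det M)\,P\cdot\big(a-AM^{-1}(\tau a-c)\big).$$

Since $I-\tau AM^{-1}=M^{-1}$ and $A$ commutes with $M^{-1}$, this equals $(\det M)\,P\cdot M^{-1}(a+Ac)$. The identity extends to singular $M$ by continuity. The norm of $\operatorname{adj}M$ is the product of the $d-1$ largest singular values of $M$, which gives the inequality. ∎

**Lemma A3.** *Let $u\in C^1(\overline\Omega)$ solve (2), and let $v\in C^1(\overline\Omega)$. Then (9) holds for every $s\in(0,T]$ and every $\varphi\in C^1(\mathbb R^d\times\mathbb R^d)$.*

*Proof.* Use the notation (8), and put $\tau=s-t$, $A=\nabla V$ and $M=I+\tau A$. On $Q=D\times(0,s)\times(0,1)$ consider the $(d+1)$-form

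$$\alpha=d\big(\varphi(\Phi,V)\big)\wedge d\Phi_1\wedge\dots\wedge d\Phi_d=\Big(\sum_iP_i\,dV_i\Big)\wedge d\Phi_1\wedge\dots\wedge d\Phi_d.$$

The terms containing $\nabla_y\varphi$ vanish because each repeats a factor $d\Phi_i$. By Lemma A1, $\int_{\partial Q}\alpha=0$.

On tangent vectors $X_0,\dots,X_d$, the value of $\alpha$ is the determinant whose $j$-th column is $(P\cdot\partial_{X_j}V,\ \partial_{X_j}\Phi)$. The derivatives we need are

$$\partial_\sigma V=w,\qquad\partial_\sigma\Phi=\tau w,\qquad\partial_t\Phi=\tau\partial_tV-V,\qquad\nabla\Phi=M.$$

We evaluate $\alpha$ on an orthonormal frame of each face of $Q$.

*The faces $\sigma=0$ and $\sigma=1$.* Use the frame $(\partial_t,\partial_{x_1},\dots,\partial_{x_d})$. Lemma A2 with $a=\partial_tV$ and $c=V$ gives the value

$$P\cdot(\operatorname{adj}M)\,\mathcal R[V]. \tag{13}$$

This vanishes at $\sigma=0$. At $\sigma=1$ its modulus is at most $|P|\,W|\mathcal R[v]|$, because $\tau\le T-t$.

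*The faces $t=0$ and $t=s$.* Use the frame $(\partial_\sigma,\partial_{x_1},\dots,\partial_{x_d})$. Lemma A2 with $a=w$ and $c=0$ gives the value

$$P\cdot(\operatorname{adj}M)\,w. \tag{14}$$

At $t=0$, the matrix $A$ is a convex combination of $\nabla v$ and $\nabla g$, so the modulus of (14) is at most $|P|B|w|$. At $t=s$ we have $\Phi=x$ and $M=I$, so (14) equals $\partial_\sigma[\varphi(x,V)]$. The integral over this face is therefore, up to sign, the integral on the left of (9).

*The face $x\in\partial D$.* At almost every point $\tau>0$ and $\partial D$ has a tangent space. Choose an orthonormal basis $e_1,\dots,e_{d-1}$ of this space with $P\cdot e_k=0$ for $k\ge2$. On the frame $(\partial_\sigma,\partial_t,e_1,\dots,e_{d-1})$ the value of $\alpha$ is

$$\det\begin{pmatrix}P\cdot w&P\cdot\partial_tV&(P\cdot Ae_k)_k\\ \tau w&\tau\partial_tV-V&(Me_k)_k\end{pmatrix}=\det\begin{pmatrix}0&P\cdot V&(-P\cdot e_k)_k\\ w&\tau\partial_tV-V&(Me_k)_k\end{pmatrix}.$$

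To obtain the equality, subtract $\tau^{-1}P^{\mathsf T}$ times the lower block from the first row. Then multiply the first row by $\tau$ and divide the first column by $\tau$.

On this face $V$ is a convex combination of $v$ and $g$, and the same holds for its tangential and time derivatives. In particular $|Me_k|\le m$. The first row has at most two nonzero entries. Expanding along it and using Hadamard's inequality bounds the modulus by

$$|P||w|\Big(|V|\,m^{d-1}+|\tau\partial_tV-V|\,m^{d-2}\Big)\le|P||w|\big(2|V|+\tau|\partial_tV|\big)m^{d-1}\le|P|\,B\,|w|.$$

When $d=1$, the second summand on the left is absent.

Since $\int_{\partial Q}\alpha=0$, the modulus of the integral over $t=s$ is at most the sum of the bounds for the other faces. This is (9). ∎

### A.3 Proof of Theorem 4.2

If $u$ is a solution and $v=u+\varepsilon\omega$, then

$$\mathcal R[v]=\varepsilon\big(\partial_t\omega+(u\cdot\nabla)\omega+(\nabla u)\omega\big)+\varepsilon^2(\omega\cdot\nabla)\omega. \tag{15}$$

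**Part (i).** Fix $\eta\in(0,1)$ and a nonzero $\zeta\in C_c^\infty((-\frac12,\frac12)^d;\mathbb R^d)$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(0)=0$ and $\vartheta=1$ on $[\eta,\infty)$. Put

$$u=\frac{x}{t+\eta},\qquad\omega=\frac{\vartheta(t)}{t+\eta}\,\zeta\Big(\frac x{t+\eta}\Big).$$

Then $u$ is a solution and $\omega=0$ on $\Gamma$. The operator $\partial_t+u\cdot\nabla$ annihilates $x/(t+\eta)$. So by (15), as $\varepsilon\downarrow0$ with $\eta$ fixed,

$$\mathcal R[v]=\frac{\varepsilon\,\vartheta'(t)}{t+\eta}\,\zeta\Big(\frac x{t+\eta}\Big)+O(\varepsilon^2),\qquad1+(1-t)|\nabla v|=\frac{1+\eta}{t+\eta}+O(\varepsilon).$$

The error at the final time is $\|\varepsilon\omega(\cdot,1)\|_{L^1}=\varepsilon(1+\eta)^{d-1}\|\zeta\|_{L^1}$. Hence

$$\lim_{\varepsilon\downarrow0}\frac{\mathcal L_1^\gamma(v)}{\|v(\cdot,1)-u(\cdot,1)\|_{L^1}}=\int_0^\eta\vartheta'(t)\Big(\frac{t+\eta}{1+\eta}\Big)^{d-1-\gamma}dt.$$

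For $\gamma=d-1$ this limit is $1$. Together with (4), this shows that the supremum is $1$. For $\gamma<d-1$ the limit is at most $(2\eta)^{d-1-\gamma}$, which tends to zero with $\eta$.

**Part (ii).** Here $\lambda(t)=|\nabla u|=1/(1-t)$, so both definitions give $\Lambda(s)=1/(1-s)$. Take a nonzero real $\zeta\in C_c^\infty(D)$ and put

$$\omega=\frac1{1-t}\,\zeta\Big(\frac{x_1}{1-t},x_2,\dots,x_d\Big)\,(1,0,\dots,0).$$

Then $\omega=0$ on $\Gamma_b$, and $(\partial_t+u\cdot\nabla)\omega=\omega/(1-t)=-(\nabla u)\omega$. By (15), $\mathcal R[v]=O(\varepsilon^2)$. Therefore

$$\mathcal L_2(v)=\varepsilon^2(1+T)^{d-1}\|\zeta\|_{L^2}^2+O(\varepsilon^3),\qquad\|\varepsilon\omega(\cdot,s)\|_{L^2}^2=\varepsilon^2\Lambda(s)\|\zeta\|_{L^2}^2.$$

Since $(1+T)^{d-1}<2^d$, every sufficiently small $\varepsilon>0$ gives the claim. ∎

### A.4 Proof of Theorem 4.3

It suffices to prove the two estimates with fixed multiples of $\varepsilon$ in place of $\varepsilon$.

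**Step 1: smoothing the target.** The field $z-g$ is continuous and vanishes on the compact set $\Gamma$. It is therefore a uniform limit of smooth fields that vanish near $\Gamma$. So we may assume that $z\in C^1(\overline\Omega)$.

Choose an open set $U$ with $\overline U\subset\Omega$ and

$$\|\mathcal R[z]\|_{L^p(\Omega\setminus U)}<\varepsilon. \tag{16}$$

Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $U$. Then take $\tilde z\in C_c^\infty(\mathbb R^{d+1};\mathbb R^d)$ close to $z$ in $C^1(\overline\Omega)$, and replace $z$ by $z+\chi(\tilde z-z)$. If $\tilde z$ is close enough, this moves $z$ by less than $\varepsilon$ and preserves (16). The values on $\Gamma$ are unchanged, and now $z=\tilde z$ on $U$.

**Step 2: Lagrangian coordinates.** Let $Y(\cdot,t)$ be the inverse of the flow map of $\tilde z$ from time $0$ to time $t$. It is a diffeomorphism of $\mathbb R^d$, smooth in $(x,t)$, and it satisfies

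$$\partial_tY+(\nabla Y)\tilde z=0.$$

Put $G=(\nabla Y)^{-1}$, $K=\sup_\Omega|G|$ and $f=-(\nabla Y)\mathcal R[\tilde z]$. Thus $\mathcal R[z]=-Gf$ on $U$.

There are finitely many $\chi_j\in C_c^\infty(U)$, with disjoint supports and $0\le\chi_j\le1$, and constant vectors $f_j$, such that

$$\Big\|f-\sum_j\chi_j^2f_j\Big\|_{L^p(U)}<\varepsilon/K. \tag{17}$$

To find them, fill all but a small part of $U$ with finitely many small disjoint cubes. Let $f_j$ be the value of $f$ at the centre of the $j$-th cube, and let $\chi_j$ be supported in that cube and equal to $1$ on most of it.

**Step 3: the oscillating profiles.** Since $d\ge2$, there are unit vectors $n_j$ with $n_j\cdot f_j=0$. For $\kappa,\mu>0$ define the smooth periodic functions

$$b(r)=\frac{\cos r}{\kappa+\cos^2r},\qquad\rho(r)=\frac{\kappa}{\kappa+\cos^2r},\qquad\omega_j(r)=\frac{\sin r}{\mu}\,f_j+\mu\,b(r)\,n_j.$$

We have $n_j\cdot\omega_j=\mu b$ and $b(r)\cos r=1-\rho(r)$. Hence

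$$(n_j\cdot\omega_j)\,\omega_j'=f_j-\rho f_j+\mu^2bb'\,n_j. \tag{18}$$

**Step 4: the surrogate.** For $\eta\in(0,1]$ put

$$\theta_j=\eta^{-2}\,n_j\cdot Y,\qquad v=z+\eta\sum_j\chi_j\,G\,\omega_j(\theta_j).$$

Then $v=z$ outside a compact subset of $U$, and $v-z=O(\eta)$. Here and below, $O(\eta)$ is uniform on $\Omega$, with a constant that may depend on all earlier choices, including $\kappa$ and $\mu$.

On the support of $\chi_j$, the transport equation for $Y$ gives

$$(\partial_t+v\cdot\nabla)\theta_j=\eta^{-2}\,n_j\cdot(\nabla Y)(v-z)=\eta^{-1}\chi_j\,n_j\cdot\omega_j(\theta_j).$$

Now apply $\partial_t+v\cdot\nabla$ to $v$. Acting on $z$, it gives $\mathcal R[z]+O(\eta)$. Acting on the amplitudes $\eta\chi_jG$, it contributes $O(\eta)$. Acting on the phases, it contributes $\sum_j\chi_j^2\,G\,[(n_j\cdot\omega_j)\omega_j'](\theta_j)$. By (18), on $U$ we obtain

$$\mathcal R[v]=G\Big(\sum_j\chi_j^2f_j-f\Big)-\sum_j\chi_j^2\rho(\theta_j)\,Gf_j+\mu^2\sum_j\chi_j^2\,(bb')(\theta_j)\,Gn_j+O(\eta). \tag{19}$$

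**Step 5: choosing the parameters.** By (17), the first term of (19) has $L^p(U)$ norm below $\varepsilon$.

The function $\rho$ takes values in $[0,1]$, has period $\pi$, and has mean $\sqrt{\kappa/(1+\kappa)}\le\sqrt\kappa$. Let $R$ bound $|Y|$ on $\Omega$. At each time, change variables to $y=Y(x,t)$, for which $dx\le K^d\,dy$. Integrating first in the direction $n_j$ gives

$$\int_U\rho(\theta_j)^p\le\int_U\rho(\theta_j)\le TK^d(2R)^{d-1}(2R+\pi)\sqrt\kappa ,$$

uniformly in $\mu$ and in $\eta\le1$.

First choose $\kappa$ so that the second term of (19) has $L^p(U)$ norm below $\varepsilon$. This fixes $\|bb'\|_\infty$. Next choose $\mu$ so that the third term has norm below $\varepsilon$. Finally choose $\eta$ so that the last term has norm below $\varepsilon$ and $\sup|v-z|<\varepsilon$. Together with (16), this gives $\|\mathcal R[v]\|_{L^p(\Omega)}<5\varepsilon$, which proves the first assertion.

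**Step 6: nets.** Apply the first assertion with $p=k$ and $\varepsilon=1/k$. The map $\mathcal R$ is continuous from $C^1(\overline\Omega)$ to $C(\overline\Omega)$. By the $C^1$ density of tanh nets [19, Theorem 4.1], there is a net $v_k$ for which each of

$$\sup_\Omega|v_k-z|,\qquad\sup_\Gamma|v_k-g|,\qquad\|\mathcal R[v_k]\|_{L^k(\Omega)}$$

is below $2/k$. Since $\Omega$ is bounded, Hölder's inequality gives $\mathcal L_p^{\rm std}(v_k)\to0$ for every fixed $p<\infty$. ∎

### A.5 Proof of Theorem 4.4

By continuity, $(x_0,h(x_0))$ has an open neighbourhood $\mathcal U\subset D\times\mathbb R^d$ such that every $(a,\xi)\in\mathcal U$ satisfies

$$a+t\xi\in D\ \text{ for all }t\in[0,s],\qquad\det(I+s\nabla h(a))<0.$$

Choose $\psi\in C_c^\infty(\mathcal U)$ with $\psi\ge0$ and $\psi(x_0,h(x_0))>0$. Put $\varphi(y,\xi)=\psi(y-s\xi,\xi)$. For $k\in C^1(\overline D;\mathbb R^d)$ define

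$$J(k)=\int_D\psi(x,k(x))\,\det(I+s\nabla k(x))\,dx.$$

By the choice of $\mathcal U$, we have $J(h)<0$.

Let $V=g+\sigma(v-g)$, let $\Phi$ and $P$ be as in (8), and let $M=\nabla\Phi$. Consider the $d$-form

$$\varphi(\Phi,V)\,d\Phi_1\wedge\dots\wedge d\Phi_d.$$

Its coefficient equals $\psi(x-tV,V)$. This vanishes for $x\in\partial D$ and $t\in[0,s]$, because $(x-tV,V)\in\mathcal U$ would force $x\in D$.

Apply Lemma A1 to this form twice: on $(0,s)\times D$ with $\sigma=1$, and on $(0,1)\times D$ with $t=0$. The pointwise computations (13) and (14) did not use the PDE, so they remain valid with $g$ in place of $u$. We obtain

$$\int_D\varphi(x,v(x,s))\,dx-J(v(\cdot,0))=\int_0^s\!\!\int_DP\cdot(\operatorname{adj}M)\,\mathcal R[v]\,\Big|_{\sigma=1}dx\,dt,$$

$$J(v(\cdot,0))-J(h)=\int_0^1\!\!\int_DP\cdot(\operatorname{adj}M)\,(v-g)\,\Big|_{t=0}dx\,d\sigma.$$

Add these identities. We have $|\operatorname{adj}M|\le W$ in the first and $|\operatorname{adj}M|\le B$ in the second. Since $\varphi\ge0$,

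$$0\le\int_D\varphi(x,v(x,s))\,dx\le J(h)+\|\nabla_\xi\varphi\|_\infty\,\mathcal L_1(v).$$

The theorem follows with $c=-J(h)/\|\nabla_\xi\varphi\|_\infty$. ∎
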